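# A Short Proof of Sparse Recovery by ℓ₁-Squared Regularization

Claude

*Autonomous unpublished manuscript*

***Abstract*—This note gives a short, self-contained proof of the error estimate of Foucart and Koslicki for least squares penalized by a squared ℓ₁-norm. The estimate concerns $m\times N$ Gaussian matrices, with $N/m$ bounded away from one, and sparsity levels up to a small multiple of $m/\ln(eN/m)$. The proof consists of one cancellation and two finite union bounds. It uses no recovery theorem for basis pursuit, no restricted isometry property, and no net on a sphere.**

***Index Terms*—compressive sensing, ℓ₁-squared regularization, nonnegative least squares, null space property, quotient property, Gaussian matrices.**

We wish to estimate a nearly sparse vector $\mathbf x\in\mathbb R^N$ from $\mathbf y=\mathbf A\mathbf x+\mathbf e\in\mathbb R^m$, where $m<N$ and no bound on the noise $\mathbf e$ is available. Foucart and Koslicki [3] proposed the following program, which can be rewritten as a nonnegative least squares problem:

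• *ℓ₁-squared regularization:*

$$\min_{\mathbf z\in\mathbb R^N}\ \|\mathbf z\|_1^2+\lambda^2\|\mathbf A\mathbf z-\mathbf y\|_2^2. \tag{REG}$$

Let $\sigma_s(\mathbf x)_1$ be the ℓ₁-distance from $\mathbf x$ to the $s$-sparse vectors, and put $s_*=m/\ln(eN/m)$. We prove their main guarantee in the following form, without optimizing constants.

**Theorem.** *Let $\kappa>1$ and $N\ge\kappa m$, and let $s$ be an integer with $1\le s\le s_*/40000$. Let $\mathbf A\in\mathbb R^{m\times N}$ have independent $\mathcal N(0,1/m)$ entries. With probability at least $1-3e^{-m/8}$, simultaneously for all $\mathbf x$, $\mathbf e$, and $\lambda>0$, every solution $\mathbf x^\lambda$ of (REG) with $\mathbf y=\mathbf A\mathbf x+\mathbf e$ satisfies*

$$\|\mathbf x-\mathbf x^\lambda\|_1\le4\sigma_s(\mathbf x)_1+D\sqrt{s_*}\,\|\mathbf e\|_2+\frac{16s}{\lambda^2}\|\mathbf x\|_1, \tag{1}$$

*where $D$ depends only on $\kappa$.*

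At the optimal order $s\asymp s_*$ considered in [3], this is inequality (5) of that paper, obtained there for $\lambda^2\ge s$. (The order is misprinted in [3] as $m\ln(N/m)$.) A restriction on $N/m$ is implicit in [3], because the Gaussian quotient theorem behind it assumes $N\ge2m$ (see [4, Chapter 11]). Appendix A shows that $m<N$ alone is not enough.

The only earlier proof that we know is the original one. It imports the restricted isometry and quotient properties of Gaussian matrices, the passage from restricted isometry to a robust null space inequality, and Wojtaszczyk's theorem [10] on basis pursuit with noisy data. It then compares $\mathbf x^\lambda$ with the basis pursuit solution by solving a quadratic inequality. Other routes to the two Gaussian inputs use Gordon's theorem (see [9]) and the small-ball method (see [7]).

The proof below needs none of these results. Beyond elementary inequalities and basic facts on Gaussian variables, it uses only the description of a polytope by its vertices or its facets. Each of its devices has precedents, credited where it appears, and the contribution is to combine them into a complete short proof. Section I briefly covers the companion results of [3] on nonnegative vectors. Sections II and III prove the theorem and can be read on their own.

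## I. Nonnegative Vectors

Suppose that $\mathbf x^\sharp$ minimizes $\|\mathbf z\|_1$ subject to $\mathbf A\mathbf z=\mathbf y$ and $\mathbf z\ge\mathbf 0$. In this section only, $\mathbf x^\lambda$ solves (REG) under the added constraint $\mathbf z\ge\mathbf 0$. Put $\mathbf r=\mathbf y-\mathbf A\mathbf x^\lambda$. The two arguments below condense those of [3, Section I-C].

### A. Convergence

If $\mathbf x^\sharp$ is unique, then $\mathbf x^\lambda\to\mathbf x^\sharp$ as $\lambda\to\infty$, whatever the matrix. Indeed, minimality gives $\|\mathbf x^\lambda\|_1^2+\lambda^2\|\mathbf r\|_2^2\le\|\mathbf x^\sharp\|_1^2$. Thus $\mathbf x^\lambda$ stays bounded and $\mathbf r\to\mathbf 0$. Every cluster point is feasible and has ℓ₁-norm at most $\|\mathbf x^\sharp\|_1$, so it equals $\mathbf x^\sharp$.

### B. Frequency Matrices

If each column of $\mathbf A$ sums to one, then

$$\frac{\lambda^2}{m+\lambda^2}\|\mathbf x^\sharp\|_1\le\|\mathbf x^\lambda\|_1\le\|\mathbf x^\sharp\|_1. \tag{2}$$

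We have just seen that $\delta=\|\mathbf x^\sharp\|_1-\|\mathbf x^\lambda\|_1\ge0$. For $t\in[0,1]$, the objective at $\mathbf x^\lambda+t(\mathbf x^\sharp-\mathbf x^\lambda)$ equals $(\|\mathbf x^\lambda\|_1+t\delta)^2+\lambda^2(1-t)^2\|\mathbf r\|_2^2$, and its derivative at $t=0$ is nonnegative. Since $\delta=\sum_i r_i$, we obtain

$$\lambda^2\delta^2/m\le\lambda^2\|\mathbf r\|_2^2\le\delta\|\mathbf x^\lambda\|_1.$$

Hence $\lambda^2\delta\le m\|\mathbf x^\lambda\|_1$, which is the lower bound in (2).

## II. Vectors with Arbitrary Signs

### A. Rationale

This section is deterministic. It assumes two standard properties of $\mathbf A$, with constants $0\le\theta<1/2$ and $\tau,q>0$:

• *robust null space property:* for all $\mathbf v\in\mathbb R^N$ and all index sets $S$ of size at most $s$,

$$\|\mathbf v_S\|_1\le\theta\|\mathbf v\|_1+\tau\|\mathbf A\mathbf v\|_2; \tag{NSP}$$

• *quotient property:* for each $\mathbf e\in\mathbb R^m$, some $\mathbf u\in\mathbb R^N$ satisfies

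$$\mathbf A\mathbf u=\mathbf e\quad\text{and}\quad\|\mathbf u\|_1\le q\|\mathbf e\|_2. \tag{Q}$$

With $C=2/(1-2\theta)$, we show that, for all $\mathbf x$, $\mathbf e$, and $\lambda>0$,

$$\|\mathbf x-\mathbf x^\lambda\|_1\le C\sigma_s(\mathbf x)_1+(2C+1)q\|\mathbf e\|_2+\frac{C\tau^2}{\lambda^2}\|\mathbf x\|_1. \tag{3}$$

A minimizer of (REG) accepts a residual only in exchange for a smaller ℓ₁-norm. This saving in norm is dropped from the null space estimate in [3]. We keep it and let it absorb the residual, as in the variational inequality method of regularization theory (see [1], whose Lemma 5.1 is the first inequality in (5) below).

### B. Exact Measurements

Let $\mathbf w$ be any vector with $\mathbf A\mathbf w=\mathbf y$, and put

$$\mathbf h=\mathbf w-\mathbf x^\lambda,\qquad\delta=\|\mathbf w\|_1-\|\mathbf x^\lambda\|_1.$$

Comparing the objective at $\mathbf x^\lambda$ and at $\mathbf w$ gives $\delta\ge0$ and

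$$\lambda^2\|\mathbf A\mathbf h\|_2^2\le\|\mathbf w\|_1^2-\|\mathbf x^\lambda\|_1^2\le2\delta\|\mathbf w\|_1. \tag{4}$$

Let $S$ index $s$ entries of $\mathbf w$ of largest magnitude. By the triangle inequality, $|h_j|+|w_j|-|x_j^\lambda|\le2\min\{|h_j|,|w_j|\}$. We sum over $j$, apply (NSP), and then use (4) together with $2\sqrt{ab}\le a+b$:

$$\begin{aligned}
\|\mathbf h\|_1+\delta&\le2\sigma_s(\mathbf w)_1+2\|\mathbf h_S\|_1\\
&\le2\sigma_s(\mathbf w)_1+2\theta\|\mathbf h\|_1+2\tau\|\mathbf A\mathbf h\|_2\\
&\le2\sigma_s(\mathbf w)_1+2\theta\|\mathbf h\|_1+\frac{2\tau^2}{\lambda^2}\|\mathbf w\|_1+\delta.
\end{aligned} \tag{5}$$

The term $\delta$ cancels. We also have the trivial bound $\|\mathbf h\|_1\le2\|\mathbf w\|_1\le C\|\mathbf w\|_1$, so

$$\|\mathbf w-\mathbf x^\lambda\|_1\le C\sigma_s(\mathbf w)_1+C\min\Big\{1,\frac{\tau^2}{\lambda^2}\Big\}\|\mathbf w\|_1. \tag{6}$$

### C. Inaccurate Measurements

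We now move the noise into the signal. This idea is Wojtaszczyk's [10]; see also [9, Proposition 3.6] for the program without squares. Take $\mathbf u$ from (Q) and set $\mathbf w=\mathbf x+\mathbf u$, so that $\mathbf A\mathbf w=\mathbf y$. Replacing $\mathbf w$ by $\mathbf x$ changes the left side of (6) by at most $\|\mathbf u\|_1$ and the right side by at most $2C\|\mathbf u\|_1$. This proves (3).

## III. Gaussian Matrices

It remains to verify (NSP) and (Q) under the assumptions of the theorem. Each takes one union bound.

### A. Counting Integer Points

We show that (NSP) holds with $\theta=1/4$ and $\tau=2\sqrt s$, except with probability at most $2e^{-m/8}$. The rounding device is recalled from Makovoz's proof [8] of the Kashin–Garnaev–Gluskin width estimate.

Put $k=400s\le s_*/100\le m/100$ and $L=\{\mathbf p\in\mathbb Z^N:\|\mathbf p\|_1\le k\}$. The positive and negative parts of $\mathbf p\in L$ form $2N$ nonnegative integers with sum at most $k$. Hence $|L|\le\binom{2N+k}{k}\le(3eN/k)^k$. Since $k\ln(3m/k)$ increases with $k\in(0,m]$,

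$$\ln|L|\le k\ln\frac{eN}{m}+k\ln\frac{3m}{k}\le\frac{1+\ln300}{100}\,m<\frac m8.$$

For fixed $\mathbf p\ne\mathbf 0$, the variable $X=m\|\mathbf A\mathbf p\|_2^2/\|\mathbf p\|_2^2$ is chi-squared, with $\mathbb E\,e^{\xi X}=(1-2\xi)^{-m/2}$ for $\xi<1/2$. Markov's inequality with $\xi=-3/2$ and $\xi=3/8$ bounds each of $\mathbb P(X<m/4)$ and $\mathbb P(X>4m)$ by $e^{-m/4}$. Thus, except with probability at most $2e^{-m/8}$,

$$\tfrac12\|\mathbf p\|_2\le\|\mathbf A\mathbf p\|_2\le2\|\mathbf p\|_2\quad\text{for all }\mathbf p\in L. \tag{7}$$

Assume (7). By homogeneity, it suffices to check (NSP) when $\|\mathbf v\|_1=k$. Rounding each entry toward zero gives $\mathbf v=\mathbf p+\mathbf f$, where $\mathbf p\in L$ and $\mathbf f$ belongs to the polytope

$$\{\mathbf z:\ \|\mathbf z\|_\infty\le1,\ \|\mathbf z\|_1\le k\}.$$

The vertices of this polytope have entries in $\{0,\pm1\}$. Indeed, two noninteger entries could trade magnitude in either direction, while a single one would force $\|\mathbf z\|_1<k$ and could move on its own. The vertices therefore lie in $L$ and have Euclidean norm at most $\sqrt k$.

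Convexity and (7) now give $\|\mathbf f\|_2\le\sqrt k$ and $\|\mathbf A\mathbf f\|_2\le2\sqrt k$. It follows that

$$\|\mathbf v\|_2\le2\|\mathbf A\mathbf p\|_2+\sqrt k\le2\|\mathbf A\mathbf v\|_2+5\sqrt k.$$

This proves (NSP), because $\|\mathbf v_S\|_1\le\sqrt s\|\mathbf v\|_2$ and $5\sqrt{sk}=k/4=\|\mathbf v\|_1/4$.

### B. Counting Facets

We show that (Q) holds with $q=d\sqrt{s_*}$, where $d$ depends only on $\kappa$, except with probability at most $e^{-m}$. The result goes back to Gluskin [5], and the union bound over facets is a classical tool for random polytopes (see [2], [6]).

Let $P$ be the convex hull of the signed columns $\pm\mathbf a_1,\dots,\pm\mathbf a_N$ of $\mathbf A$. Almost surely, $P$ has the origin in its interior. Property (Q) with $q=\sqrt m/t$ says that $P$ contains the centered Euclidean ball of radius $t/\sqrt m$.

If it does not, then some facet of $P$ lies in a hyperplane at distance less than $t/\sqrt m$ from the origin. This hyperplane passes through $m$ linearly independent signed columns. Since $P$ is symmetric, its unit normal $\mathbf n$ satisfies

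$$\sqrt m\,|\langle\mathbf a_j,\mathbf n\rangle|<t\quad\text{for all }j.$$

There are $2^m\binom Nm$ choices of indices and signs. Fix one and condition on the chosen columns. They determine $\mathbf n$ up to sign, and the other $N-m$ variables $\sqrt m\langle\mathbf a_j,\mathbf n\rangle$ are independent standard Gaussians. For independent standard Gaussians $g$ and $g'$,

$$\mathbb P(|g|<t)^2\le\mathbb P(g^2+g'^2<2t^2)=1-e^{-t^2}.$$

With $R=N/m$, the failure probability is therefore at most

$$2^m\binom Nm(1-e^{-t^2})^{(N-m)/2}\le\Big[2eR\,(1-e^{-t^2})^{(R-1)/2}\Big]^m.$$

The right side equals $e^{-m}$ when $t=t(R)>0$ is defined by

$$1-e^{-t^2}=e^{-\alpha},\qquad\alpha=\frac{2\ln(2e^2R)}{R-1}.$$

Since $e^{-t^2}=1-e^{-\alpha}\le\alpha$, we have $t^2\ge\ln(1/\alpha)$, and $\ln(1/\alpha)\sim\ln R$ as $R\to\infty$. The continuous function $\sqrt{\ln(eR)}/t(R)$ thus has a finite supremum $d$ on $[\kappa,\infty)$. This gives $\sqrt m/t\le d\sqrt{s_*}$, as required.

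Both properties hold with probability at least $1-3e^{-m/8}$. Substituting $C=4$, $\tau=2\sqrt s$, and $q=d\sqrt{s_*}$ in (3) yields (1) with $D=9d$. ∎

## IV. Conclusion

The analysis of (REG) reduces to the three lines of (5), in which the saving in ℓ₁-norm absorbs the residual. The resulting bound (3) holds for every $\lambda>0$ and every matrix satisfying (NSP) and (Q), the two properties on which the argument of [3] ultimately rests. For Gaussian matrices in the range of the theorem, these properties follow from counting integer points and counting facets. Only the second count makes essential use of rotation invariance.

## Appendix A

We show that neither (Q) nor a restriction on $N/m$ can be avoided. Nothing here is needed for the proof above.

Suppose that $\mathbf A$ has rank $m$ and satisfies an estimate of the form (1) for all large $\lambda$, with noise term $q\|\mathbf e\|_2$. Taking $\mathbf x=\mathbf 0$ gives $\|\mathbf x^\lambda\|_1\le q\|\mathbf e\|_2$. Inequality (4), applied to any preimage $\mathbf w$ of $\mathbf e$, gives $\mathbf A\mathbf x^\lambda\to\mathbf e$ as $\lambda\to\infty$. Any cluster point of $\mathbf x^\lambda$ then serves as $\mathbf u$ in (Q).

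Now let $\mathbf A$ be Gaussian with $N=m+1$. Let $\mathbf b$ be the projection of its first row onto the orthogonal complement of the other rows. The law of $\mathbf b$ is rotation invariant and $\mathbb E\|\mathbf b\|_2^2=2/m$. A uniform unit vector in $\mathbb R^N$ has expected ℓ∞-norm $O(\sqrt{\ln N/N})$, so

$$\mathbb E\|\mathbf b\|_\infty=O(\sqrt{\ln m}/m).$$

Every $\mathbf u$ with $\mathbf A\mathbf u=(1,0,\dots,0)^\top$ satisfies $1=\langle\mathbf b,\mathbf u\rangle\le\|\mathbf b\|_\infty\|\mathbf u\|_1$. By Markov's inequality, (Q) holds with $q=D\sqrt m$ only with probability $O(D\sqrt{\ln m/m})$. Since $s_*\le m$, for any fixed $D$ the estimate (1) fails at $N=m+1$ with probability tending to one.
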